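# Bulk Reads at Depth Three and Tumor Sizes Identify a Branching Model of Cancer Progression

Claude

*Autonomous unpublished manuscript*

**Abstract**—When mutational routes converge, genotype frequencies may fail to determine a Cancer Progression Markov Chain, even if they are known at all times. We show that, in a branching model, the missing information lies in the variation among tumors of equal size and can be read without sequencing single cells. We consider a cohort of tumors, each grown from one normal cell by the same continuous-time process. Division and death rates depend on the genotype, and cells may gain or lose mutations between divisions. Each tumor is seen once, at an unknown random age that is independent of its growth and bounded away from zero. It is detected with an unknown size-dependent probability. The data are the exact number of cells in the specimen and three noisy, unphased reads per gene. We prove that the joint distribution of the read counts given the size determines the genotypes, the error rates, the jump chain and the relative division rates. It suffices to know this distribution on any set of sizes whose reciprocals have infinite sum. No genericity assumption is needed, and the result fails at depth two. If the detection probability is known up to a factor and no mutational event skips a genotype, the net growth rates are also determined, up to the unit of time. The proof continues the data analytically to negative tumor sizes. It gives identifiability and consistency, but no bound on the number of tumors required.

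**Index Terms**—Cancer Progression, Markov Processes, Branching Processes, Bulk Sequencing, Identifiability.

## 1 Introduction

A model of cancer progression should say which genotypes arise and how likely each one is to turn into each other. Rossi, Gigante, Vitacolonna and Piazza [1] encode this information in the *jump chain* of a *Cancer Progression Markov Chain* (CPMC). They prove that one genotype distribution determines the jump chain, provided every genotype is represented and has at most one predecessor. They also show that, in the presence of *convergences*, different chains can generate the same distribution at every time. They ask what information would restore uniqueness.

Their framework needs error-free single-cell genotypes. It excludes the loss of mutations, and it does not model differences in proliferation between genotypes. To obtain larger datasets, they suggest extracting genotypes from bulk sequencing. That step has its own ambiguity, since bulk reads do not show which mutations share a cell.

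In this paper we resolve the two ambiguities together, at the level of a cohort. We let the progression chain run in continuous time inside a population of dividing and dying cells, and we record the size of each tumor along with its bulk reads. Three reads per gene then determine the jump chain, with arbitrary convergences and with losses. The genotypes, their fitness, the sequencing errors, the distribution of tumor ages and the bias toward detecting large tumors may all be unknown. The depth needed does not grow with the number of genes or genotypes.

## Related work

Oncogenetic trees [2], conjunctive Bayesian networks [3] and mutual hazard networks [4] assign one genotype to each tumor and restrict the form of the transition law. Gotovos et al. [5] show that such data can leave the order of mutations undetermined. They use additional independent mutations as a clock. A clock alone cannot identify an unrestricted CPMC, by Example 7 of [1].

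Bulk deconvolution is usually studied one patient at a time, under the infinite sites assumption [6]. Even exact allele frequencies can then admit many solutions [7], and longitudinal constraints often fail to remove them [8]. REVOLVER [9] shares information between patients to choose among candidate trees. Our target is the process common to the cohort, and we do not assume infinite sites.

Learning rates from fluctuations between replicate populations goes back to Luria and Delbrück [10]. Gunnarsson, Foo and Leder [11] study the identifiability of multitype branching processes from type-resolved measurements, with controlled initial conditions and observation times. Luo, Kuipers and Beerenwinkel [12] approximate the distribution of type counts for likelihood-based inference.

Other results start from a genealogy. They include kin correlation analysis [13] and the identifiability theorems of Dragomir, Allman and Rhodes [14] and of Dieselhorst and Stadler [15]. In [13], pairs of related cells suffice for reversible dynamics, while triples are used for irreversible dynamics. A similar distinction appears in Chang's theorem on Markov models on trees [16], and it reappears below. Our data contain neither a genealogy, nor an age, nor the genotype of any cell.

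The analytic tools are classical. The link between maps of the upper half-plane and moment sequences is described in [17], and the link between asymptotic expansions and poles of Mellin transforms in [18]. Our uniqueness argument is the one in the proof of the Müntz–Szász theorem [19]. Looking for logarithmic terms near a pole of a differential equation is familiar from the Painlevé test [20].

## Results and Discussion

Under the hypotheses listed in the next section, we prove the following.

- **Depth three determines the progression** (Theorem 1). The read distributions given the size determine the genotypes, the error rates and the directed graph of mutational events. They determine the mutation rates up to one common factor and the division rates up to another. It suffices to know them for all sizes above an arbitrary threshold, or on any set of sizes $\mathcal N$ with $\sum_{n\in\mathcal N}1/n=\infty$.
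- **Depth two does not** (Example 2). At depth two it can be impossible to tell whether a mutation is ever lost. Depth two does suffice if losses are excluded and the error rates are known (Corollary 1).
- **Fitness is determined when detection is known** (Theorem 2). Suppose that no event skips a genotype and that the detection probability is known up to a factor. Then the net growth rates are determined too, in the same unit of time as the mutation rates.

The proof treats the size as a complex variable. Each moment of the allele frequencies among tumors of size $n$, suitably weighted, extends to a meromorphic function of $n$. At $n=-1$ these functions describe a single cell, which reveals the genotypes and the errors. Their residues at $n=-2$ describe pairs of cells that are equal or one event apart, which reveals the undirected graph. The next Laurent coefficient orients the edges.

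The results have limits. All tumors share the same parameters, growth is not density dependent, and sizes are exact cell counts. Mutations coupled to division are not covered. Analytic continuation is in general unstable, and we do not claim that cohorts of present size give accurate estimates.

## Methods

### Setting the Biological and Experimental Context

Let $G$ be a finite nonempty set of genes. A *genotype* is a subset of $G$, listing the mutated genes. Our **Model's Hypotheses** are:

- **(∅)** A tumor starts from one cell of genotype $\emptyset$. We write $V$ for the set of genotypes reachable from $\emptyset$. Every gene belongs to some genotype in $V$.
- **(BP)** Cells evolve independently. A cell of genotype $v$ divides into two such cells at rate $b_v>0$, dies at rate $d_v\ge0$, and changes to genotype $w\neq v$ at rate $q_{vw}\ge0$. We call $(v,w)$ an *edge* if $q_{vw}>0$.
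- **(±)** Each event either adds a set of mutations or removes one: if $(v,w)$ is an edge, then $v\subset w$ or $w\subset v$.

The *jump chain* is given by $jp(v,w)=q_{vw}/\sum_{u\ne v}q_{vu}$, with $v$ absorbing if it has no outgoing edge. The jump chain of any CPMC has this form, once genes that never mutate are discarded.

Our **Data Hypotheses** are:

- **(AGE)** A tumor is examined at a random age $\tau$, independent of its growth. The distribution of $\tau$ is arbitrary, except that $\tau\ge\tau_0$ for some $\tau_0>0$.
- **(SIZE)** Each living cell enters the specimen independently with probability $\rho\in(0,1]$. The specimen contains $N_v$ cells of genotype $v$, and its *size* $|N|=\sum_vN_v$ is recorded. The tumor joins the cohort with a probability that depends only on $|N|$ and vanishes at size $0$.
- **(READ)** Each gene is read $m$ times. Each read comes from a cell of the specimen chosen uniformly and independently. Reads of gene $g$ have independent errors, with false positive rate $FP_g$ and false negative rate $FN_g$, where $FP_g+FN_g<1$.

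A *model* consists of $V$, the rates $b,d,q$, the fraction $\rho$, the error rates and the distribution of $\tau$. None of these is assumed known.

Define $a_v\in[0,1]^G$ by $a_{v,g}=1-FN_g$ if $g\in v$ and $a_{v,g}=FP_g$ otherwise. Given $N$, the numbers $R_g$ of mutant reads are independent, and

$$R_g\sim\mathrm{Binomial}(m,p_g),\qquad p=\frac1{|N|}\sum_vN_va_v .$$

**Definition 1** (Bulk Dataset Distribution). *For $n\ge1$, the distribution $D^m_n$ is the joint law of $(R_g)_{g\in G}$ given $|N|=n$.*

Every size $n\ge 1$ has positive probability, and detection does not alter $D_n^m$. Knowing $D^m_n$ is equivalent to knowing the moments $\mathbb E[p^j\mid |N|=n]$ for $j\in\{0,\dots,m\}^G$, where $p^j=\prod_gp_g^{j_g}$.

**Example 1.** The following is a small version of Example 7 of [1]. Let $\emptyset$ mutate to $A$ and to $B$ at rate $1$ each. For $|h|<1$, give the edges $A\to ABC$ and $B\to ABD$ rate $1+h$, and the edges $A\to ABD$ and $B\to ABC$ rate $1-h$. Let all genotypes have the same division and death rates. Since $A$ and $B$ are always equally likely, the genotype distribution of a random cell does not depend on $h$, at any age or size. Theorem 1 shows that the distributions $D_n^3$ determine $h$.

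### Basics on Generating Functions

We use the maximum norm, and $C$ denotes constants that may depend on the model. Products and reciprocals of vectors are taken coordinatewise. Dots denote time derivatives, and primes are reserved for a second model.

Let $F(s)=\mathbb E\prod_vs_v^{N_v}$. Let $\varphi_v(t,s)$ be the same expectation for a tumor of age $t$ founded by a cell of genotype $v$. Then $F(s)=\mathbb E\,\varphi_\emptyset(\tau,s)$, and the backward equation [21] is

$$\dot\varphi_v=b_v\varphi_v^2-(b_v+d_v)\varphi_v+d_v+\sum_{w\neq v}q_{vw}(\varphi_w-\varphi_v),\qquad \varphi_v(0)=1-\rho+\rho s_v. \tag{1}$$

Put

$$\beta_v=\rho b_v,\qquad c_{vw}=q_{vw}\beta_v/\beta_w\ \ (w\ne v),\qquad c_{vv}=b_v-d_v-\sum_{w\neq v}q_{vw}.$$

For $x_v=b_v(1-\varphi_v)$, equation (1) becomes

$$\dot x_v=-x_v^2+\sum_wc_{vw}x_w,\qquad x_v(0)=\beta_v(1-s_v). \tag{2}$$

Let $X_t$ be the flow of (2). Let $\Sigma$ be the set of $x\in\mathbb C^V$ whose coordinates are nonzero with $|\arg x_v|<\pi/4$. On the upper half-plane $\mathbb H$ define $\chi(\omega)=(1+|\omega|^2)/\operatorname{Im}\omega$.

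**Lemma 1.**

*(a) For every $t>0$, the map $X_t$ is defined and holomorphic on $\Sigma$, with $\|X_t\|\le C(1+1/t)$.*

*(b) The function $F$ extends holomorphically to the union of the unit polydisc, the set $\{s:\mathbf 1-s\in\Sigma\}$, the set $\mathbb H^V$ and its complex conjugate. It is bounded on the first two sets. On $\mathbb H^V$ it satisfies $|F(s)|\le C\max_v\chi(s_v)$.*

*Proof.* (a) On the boundary of the sector $|\arg x_v|\le\pi/4$, the term $-x_v^2$ points inward and the term $c_{vv}x_v$ is tangent. The other terms of (2) lie in the sector. Hence the closed convex set $\overline\Sigma$ is forward invariant. On this set

$$\tfrac{d}{dt}|x_v|\le-|x_v|^2/\sqrt2+C\|x\|.$$

Comparison with the supersolution $\sqrt2\,(C+1/t)$ gives the bound and global existence.

(b) On the second set the claim follows from (a) and $\tau\ge\tau_0$. Let $s\in\mathbb H^V$. Along the scalar equation $\dot\omega=b\omega^2-(b+d)\omega+d$ we have

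$$\tfrac{d}{dt}\chi(\omega)=\frac{(b+d)(1-|\omega|^2)+2(d-b)\operatorname{Re}\omega}{\operatorname{Im}\omega}\le2(b+d)\chi(\omega).$$

Since $\chi$ is convex, the last sum in (1) contributes at most $\sum_wq_{vw}(\chi(\varphi_w)-\chi(\varphi_v))$ to the derivative of $\chi(\varphi_v)$. Thus $\sum_v\chi(\varphi_v)$ grows at most exponentially. The sublevel sets of $\chi$ are compact in $\mathbb H$, so the solution exists for all times and stays in $\mathbb H^V$.

For each $t$, the function $\varphi_\emptyset(t,\cdot)+i$ therefore maps $\mathbb H^V$ into $\mathbb H$. Its value at $(i/2)\mathbf 1$ has imaginary part at least $1$ and modulus at most $2$. Moreover, $\chi(\omega)\ge|\omega|$, and $\chi(\omega)$ is twice the hyperbolic cosine of the hyperbolic distance from $\omega$ to $i$. The Schwarz–Pick lemma now gives $|\varphi_\emptyset(t,s)|\le C\max_v\chi(s_v)$, with $C$ independent of $t$. We may thus average over $\tau$.

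The conjugate set is handled by symmetry. The extensions agree on overlaps, because all come from the solution of (1). □

### Properties of the Generating Function at Infinity

We study large initial values in (2). The reciprocal $y=1/x$ satisfies

$$\dot y=\mathbf 1+f(y),\qquad f_v(y)=-\sum_wc_{vw}\,y_v^2/y_w. \tag{3}$$

Let $Y_t$ be its flow. Consider the convex cones

$$K(\mu)=\{y\in\mathbb C^V:\operatorname{Re}y_v>\mu\|y\|\text{ for all }v\},$$

and fix $0<\mu<1/16$ such that $1/\beta\in K(4\mu)$. For an initial point $\xi$ write $\varepsilon=\|\xi\|$.

On $K(\mu)$ we have $f(y)=O(\|y\|)$ and $Df(y)=O(1)$. Hence $Y_t(\xi)=\xi+t\mathbf 1+O(t(t+\varepsilon))$ for bounded $t$, while the solution stays in that cone. We can therefore fix a small $t_0\le\tau_0/2$ such that, up to time $t_0$:

- solutions starting in $K(4\mu)$ stay in $K(2\mu)$;
- solutions starting in $K(2\mu)$ stay in $K(\mu)$;
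- every coordinate of these solutions has modulus comparable to $t+\varepsilon$.

By Gronwall's inequality, $Y_t$ is Lipschitz on $K(2\mu)$, uniformly for $t\le t_0$. Letting $\xi\to0$ gives a solution $y^*(t)=t\mathbf 1+O(t^2)$, which is real and positive for $t>0$.

Let $\Phi$ solve $\dot\Phi=Df(y^*)\Phi$ with $\Phi(0)=I$, and define

$$\zeta(\xi)=\Phi(t_0)^{-1}\big(Y_{t_0}(\xi)-y^*(t_0)\big).$$

**Lemma 2.**

*(a) There are quadratic forms $Q_v$ such that, as $\xi\to0$ in $K(4\mu)$,*

$$\zeta_v(\xi)=\xi_v+\sum_{w\ne v}c_{vw}(\xi_v-\xi_w)^2\log\xi_w+Q_v(\xi)+O(\varepsilon^3\log^2\varepsilon).$$

*(b) There is a function $H$, holomorphic near $0$, such that $F(s)=H(\zeta(\xi))$ whenever $\xi=1/(\beta(\mathbf 1-s))$ is small and lies in $K(4\mu)\cap\Sigma$. All the numbers $\kappa_v=\partial_vH(0)$ are strictly positive.*

*Proof.* (a) Write $y=Y_t(\xi)$, $\delta=y-y^*$ and $r_{vw}=y_v^*/y_w^*$. Then $\delta=\xi+O(\varepsilon t)$ and $r_{vw}=1+O(t)$. Direct expansion gives the exact identity

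$$f_v(y)-f_v(y^*)-(Df(y^*)\delta)_v=-\sum_{w\ne v}c_{vw}\frac{(\delta_v-r_{vw}\delta_w)^2}{y_w}.$$

With $\mathbf e_v$ the unit vectors, variation of constants yields

$$\Phi(t)^{-1}\delta(t)=\xi-\sum_{v\ne w}c_{vw}\int_0^t\Phi^{-1}\mathbf e_v\,\frac{(\delta_v-r_{vw}\delta_w)^2}{y_w}. \tag{4}$$

The integrand at time $t$ is $O(\varepsilon^2/(t+\varepsilon))$, so $\delta=\Phi\xi+O(\varepsilon^2|\log\varepsilon|)$. Replacing $\delta$ by $\Phi\xi$ in the numerators of (4) thus costs $O(\varepsilon^3\log^2\varepsilon)$.

Next, $y_w=(y_w^*/t)(t+\xi_w+O(\varepsilon t))$. Up to an error $O(\varepsilon^3/(t+\varepsilon))$, the resulting integrand is therefore $P(t)/(t+\xi_w)$, where

$$P(t)=\frac{t}{y_w^*}\,\Phi^{-1}\mathbf e_v\,\big((\Phi\xi)_v-r_{vw}(\Phi\xi)_w\big)^2=\mathbf e_v(\xi_v-\xi_w)^2+tP_1(t).$$

The entries of $P_1(t)$ are quadratic forms in $\xi$ whose coefficients are bounded in $t$. Consequently

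$$\frac{P(t)}{t+\xi_w}=\frac{\mathbf e_v(\xi_v-\xi_w)^2}{t+\xi_w}+P_1(t)+O\Big(\frac{\varepsilon^3}{t+\varepsilon}\Big).$$

Integrating and using $\int_0^{t_0}dt/(t+\xi_w)=\log t_0-\log\xi_w+O(\varepsilon)$ proves (a).

(b) Take

$$H(\zeta)=1-\frac1{b_\emptyset}\,\mathbb E\Big[X_{\tau-t_0}\Big(\frac1{y^*(t_0)+\Phi(t_0)\zeta}\Big)_{\!\emptyset}\Big].$$

Since $\tau-t_0\ge\tau_0/2$, Lemma 1(a) shows that $H$ is holomorphic near $0$ and may be differentiated under the expectation. We obtain

$$\kappa_v=\frac1{b_\emptyset}\sum_u\mathbb E\big[DX_{\tau-t_0}(1/y^*(t_0))_{\emptyset u}\big]\,\frac{\Phi_{uv}(t_0)}{y_u^*(t_0)^2}.$$

Both $DX$ and $\Phi$ solve linear systems whose off-diagonal coefficients are nonnegative, and positive exactly on the edges. For $\Phi$ these coefficients are $c_{vw}r_{vw}^2$. Both matrices are therefore nonnegative, and an entry $(u,v)$ is positive whenever $u=v$ or $v$ is reachable from $u$. So every term of the sum is nonnegative, and the term $u=\emptyset$ is positive. □

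We now pass to the variables seen by bulk sequencing. For $z\in\mathbb C^G$ near $0$, put

$$s_v(z)=e^{-z\cdot a_v},\qquad \eta_v=e^{z\cdot a_v}/\beta_v,\qquad k_{vw}=\kappa_vc_{vw}\quad(v\ne w),$$

and define three functions of $z$:

$$L=\sum_v\kappa_v\eta_v,\qquad \mathcal E=\sum_{v\ne w}k_{vw}(\eta_v-\eta_w)^2,\qquad \Psi=\sum_{v\ne w}k_{vw}(\eta_v-\eta_w)^2\log\eta_w .$$

Note that $k_{vw}>0$ exactly when $(v,w)$ is an edge.

At the point $-\lambda s(z)$, with $\lambda\to+\infty$, we have $\xi=\eta/\lambda-\beta\eta^2/\lambda^2+O(\lambda^{-3})$. Lemma 2 gives

$$F(-\lambda s(z))=H(0)+\frac L\lambda+\frac{\Psi+Q-\mathcal E\log\lambda}{\lambda^2}+O\Big(\frac{\log^2\lambda}{\lambda^3}\Big), \tag{5}$$

where $Q$ is a quadratic form in $\eta$. The error is uniform on a complex neighborhood of $z=0$. By Cauchy's estimates, (5) may be differentiated in $z$.

### Continuation to Negative Sizes

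**Lemma 3.** *For every multi-index $j$ there is a function $M_j$, meromorphic on $\operatorname{Re}\nu>-3$, with the following properties.*

*(a) On $\operatorname{Re}\nu\ge2$ it is holomorphic and $O(|\nu|^{|j|+1})$.*

*(b) For integers $n\ge1$,*

$$M_j(n)=(-n)^{|j|}\,\mathbb P(|N|=n)\;\mathbb E[p^j\mid|N|=n].$$

*(c) It is holomorphic at $-1$, with $M_j(-1)=\partial^jL(0)$. Near $-2$,*

$$M_j(\nu)=\frac{\partial^j\mathcal E(0)}{\nu+2}-\partial^j(\Psi+Q)(0)+O(\nu+2).$$

*Proof.* Let $F_j(\omega)=\partial_z^jF(\omega s(z))|_{z=0}$. By Lemma 1, this function is holomorphic on $\mathbb C\setminus[1,\infty)$. Its $n$-th Taylor coefficient at $0$ is the right side of (b), because $\prod_vs_v(z)^{N_v}=e^{-|N|z\cdot p}$. By (5), it is bounded on the negative axis. For $\operatorname{Re}\nu>0$ define

$$M_j(\nu)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\nu(1-i\phi)}F_j(e^{-1+i\phi})\,d\phi-\frac{\sin\pi\nu}{\pi}\int_{1/e}^\infty\lambda^{-\nu-1}F_j(-\lambda)\,d\lambda. \tag{6}$$

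Cauchy's formula gives (b).

For (c), the first term of (6) is entire and vanishes at the negative integers. By (5), the second integral equals

$$\frac{\text{const}}{\nu}+\frac{\partial^jL(0)}{\nu+1}+\frac{\partial^j(\Psi+Q)(0)}{\nu+2}-\frac{\partial^j\mathcal E(0)}{(\nu+2)^2}$$

plus a function holomorphic on $\operatorname{Re}\nu>-3$. Multiplying by $-\sin(\pi\nu)/\pi$ gives the continuation and (c).

For (a), let $0<\alpha\le1/2$. We claim that

$$|F_j(\omega)|\le C\alpha^{-|j|-1}|\omega| \tag{7}$$

on the circle $|\omega|=e^{-\alpha}$ and on the region $|\omega|\ge1/e$, $|\arg\omega|\ge\alpha$, with $C$ independent of $\alpha$. Indeed, if $\|z\|\le\alpha/(2|G|)$, then $|z\cdot a_v|\le\alpha/2$. There are three cases.

- On the circle, $\omega s(z)$ lies in the unit polydisc.
- For $\alpha\le|\arg\omega|\le7\pi/8$, either $\omega s(z)$ or its conjugate lies in $\mathbb H^V$, with $\chi\le C|\omega|/\alpha$ in every coordinate.
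- For $|\arg\omega|\ge7\pi/8$, we have $\mathbf 1-\omega s(z)\in\Sigma$.

Lemma 1(b) and Cauchy's estimates in $z$ now give (7).

Formula (6) is the integral $\frac1{2\pi i}\int\omega^{-\nu-1}F_j(\omega)\,d\omega$ along the circle $|\omega|=1/e$ and the two sides of the negative axis. Let $\operatorname{Re}\nu\ge2$ and $\alpha=1/|\nu|$. By (7), we may deform this contour to the arc $|\omega|=e^{-\alpha}$, $|\arg\omega|\le\alpha$, together with the two outgoing rays $\arg\omega=\pm\alpha$. On the new contour $|\omega^{-\nu}|\le e^2|\omega|^{-2}$. Together with (7), this proves (a). □

We shall use one more classical fact. A bounded holomorphic function on the unit disc whose zeros $\omega_n$ satisfy $\sum(1-|\omega_n|)=\infty$ vanishes identically [19, Ch. 15]. Dividing by a power of $\nu$ and mapping the half-plane to the disc gives:

**(U)** A holomorphic function of polynomial growth on $\operatorname{Re}\nu>2$ is zero if it vanishes on a set of integers whose reciprocals have infinite sum.

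### The Inference Method

For functions of $z$, write $A\equiv B$ if $\partial^jA(0)=\partial^jB(0)$ for all $j\in\{0,1,2,3\}^G$. For a polynomial $P$, the functional $A\mapsto P(\partial)A(0)$ acts by

$$e^{z\cdot y}\mapsto P(y),\qquad (z\cdot h)\,e^{z\cdot y}\mapsto h\cdot\nabla P(y). \tag{8}$$

It respects $\equiv$ when $P$ has degree at most three in each variable. Lagrange interpolation then gives:

**(G)** Suppose a linear combination of distinct exponentials $e^{z\cdot y}$ is $\equiv0$, and the exponents $y$ take at most four values in each coordinate. Then all its coefficients vanish.

#### Genotypes, Errors and the Jump Chain

**Theorem 1.** *Consider two models over $G$ satisfying the Model's and Data Hypotheses. Suppose that they have the same distribution $D_n^3$ for every $n$ in a set $\mathcal N$ with $\sum_{n\in\mathcal N}1/n=\infty$. Then they have the same genotypes and the same error rates. Moreover, $q'$ is a positive multiple of $q$, and $b'$ is a positive multiple of $b$. In particular, they have the same jump chain.*

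*Proof.* Let $j\in\{0,1,2,3\}^G$. By Lemma 3(b), the function $M_j'M_0-M_jM_0'$ vanishes on $\mathcal N$. By Lemma 3(a) and (U), it vanishes identically. Hence, on $\operatorname{Re}\nu>-3$,

$$M_j'=\theta M_j,\qquad\text{where }\theta=M_0'/M_0\text{ does not depend on }j. \tag{9}$$

*Step 1: genotypes and errors.* At $\nu=-1$ we obtain $L'\equiv\theta_1L$, where $\theta_1=\theta(-1)=L'(0)/L(0)>0$.

Restrict this relation to the $z_g$-axis. There $L$ is a combination, with positive coefficients, of exactly two exponentials. Their exponents are $FP_g<1-FN_g$. The same holds for $L'$, so at most four exponents occur in all. By (G), the error rates of gene $g$ agree.

The vectors $a_v$ are now the same in both models, and they are distinct for distinct subsets $v$ of $G$. Since every $\kappa_v$ is positive, a second application of (G) gives

$$V'=V,\qquad \kappa_v'/\beta_v'=\theta_1\kappa_v/\beta_v. \tag{10}$$

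*Step 2: division rates and undirected edges.* By (±), the exponents in $\mathcal E$ have the form $a_v+a_w$ with $v\subseteq w$. They take at most three values in each coordinate. Each such exponent determines $v\cap w$ and $v\cup w$, and hence the pair $(v,w)$. By (G), the derivatives $\partial^j\mathcal E(0)$ therefore determine the quadratic form

$$\sum_{v\ne w}k_{vw}\big(t_v/\beta_v-t_w/\beta_w\big)^2 \tag{11}$$

in independent real variables $t_v$.

This form is nonzero in both models. Thus some $M_j$ and some $M_j'$ have a pole at $-2$, and all these poles are simple. By (9), the function $\theta$ is holomorphic at $-2$ with $\theta_2=\theta(-2)\neq0$. Comparing residues, the form (11) of the second model is $\theta_2$ times that of the first.

All genotypes are reachable from $\emptyset$, so the zero set of (11) is the line spanned by $\beta$. Hence $\beta'=\gamma\beta$ for some $\gamma>0$. Comparing the mixed terms gives

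$$k'_{vw}+k'_{wv}=\theta_2\gamma^2(k_{vw}+k_{wv}).$$

So the numbers $\Delta_{vw}=k_{vw}'/\gamma^2-\theta_2k_{vw}$ satisfy $\Delta_{wv}=-\Delta_{vw}$.

*Step 3: directions.* Comparing the constant Laurent coefficients in (9) at $-2$ shows that $\Psi'-\theta_2\Psi$ is $\equiv$ to a quadratic form in $\eta$. We have $\eta'=\eta/\gamma$ and $\log\eta_w=z\cdot a_w-\log\beta_w$. Therefore

$$\sum_{v\subsetneq w}\Delta_{vw}(\eta_v-\eta_w)^2\;z\cdot(a_w-a_v)\ \equiv\ \text{a quadratic form in }\eta. \tag{12}$$

On the space of exponents use the coordinates

$$T_g=\frac{y_g-2FP_g}{1-FP_g-FN_g}.$$

The exponent $a_v+a_w$ becomes the grid point $\mathbb 1_v+\mathbb 1_w\in\{0,1,2\}^G$, where $\mathbb 1_v$ is the indicator of $v$. Differentiation along $a_w-a_v$ becomes $\sum_{g\in w\setminus v}\partial/\partial T_g$.

Fix $v\subsetneq w$ and $g\in w\setminus v$. Let $\ell$ be the grid line through $\mathbb 1_v+\mathbb 1_w$ in direction $g$. Define

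$$P=T_g(T_g-1)(T_g-2)\prod_{h\ne g}P_h(T_h),$$

where the quadratic $P_h$ equals $1$ at $(\mathbb 1_v+\mathbb 1_w)_h$ and $0$ at the other two points of $\{0,1,2\}$.

On the grid, $P$ vanishes, and so does $\partial P/\partial T_h$ for $h\ne g$. The derivative $\partial P/\partial T_g$ takes the values $2,-1,2$ along $\ell$ and vanishes at all other grid points.

Apply (8) to (12). The right side gives zero. A pair $\bar v\subsetneq\bar w$ can contribute on the left only if $g\in\bar w\setminus\bar v$ and one of the points $2\mathbb 1_{\bar v}$, $\mathbb 1_{\bar v}+\mathbb 1_{\bar w}$, $2\mathbb 1_{\bar w}$ lies on $\ell$.

If $|w\setminus v|\ge2$, every point of $\ell$ has a coordinate equal to $1$. Only the middle point of the three can then lie on $\ell$, and this forces $(\bar v,\bar w)=(v,w)$. We obtain $2\Delta_{vw}/(\beta_v\beta_w)=0$.

Having removed all these pairs from (12), let $w=v\cup\{g\}$. A contributing pair now has $\bar w=\bar v\cup\{g\}$, and it meets $\ell$ only if $\bar v=v$. We obtain

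$$2\Delta_{vw}\Big(\frac1{\beta_v^2}+\frac1{\beta_v\beta_w}+\frac1{\beta_w^2}\Big)=0.$$

Thus $\Delta=0$, that is, $k'=\theta_2\gamma^2k$. Together with (10), this gives

$$\beta'=\gamma\beta,\qquad\kappa'=\theta_1\gamma\kappa,\qquad q'=(\gamma\theta_2/\theta_1)\,q. \tag{13}$$

The last factor is positive, because $q$ and $q'$ are nonnegative and nonzero. □

**Corollary 1.** *If neither model allows losses and their error rates are equal, Theorem 1 holds with $D_n^2$ in place of $D_n^3$.*

*Proof.* Equation (10) and Step 2 use grids with at most three values per coordinate, so $j\in\{0,1,2\}^G$ suffices. For $v\subsetneq w$ we have $k_{wv}=k'_{wv}=0$. Hence $\Delta=0$ by antisymmetry. □

Without these extra assumptions, depth three is necessary.

**Example 2.** Let $G=\{A\}$, with all division rates $1$, no deaths, $\rho=1$ and $\tau=\log2$. Consider two models:

| | gain rate | loss rate | $FP$ | $FN$ |
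|---|---|---|---|---|
| first | $1/2$ | $1/2$ | $3/8$ | $1/8$ |
| second | $2$ | $0$ | $1/8$ | $3/8$ |

The genealogy has the same law in both, and mutations do not affect it. Condition on the genealogy and on the cells chosen for two reads. A cell is mutated with probability $1/4$ in the first model and $3/4$ in the second. In both, a read is mutant with probability $1/2$.

Let $t$ be the time at which the two lineages separate, with $t=\tau$ if the cells coincide. The covariance of their mutation indicators is

$$\tfrac14(1-e^{-2t})\,e^{-2(\tau-t)}\qquad\text{and}\qquad e^{-2t}(1-e^{-2t})\,e^{-4(\tau-t)},$$

respectively. Both expressions equal $(e^{2t}-1)/16$. Since $1-FP-FN=1/2$ in both models, the reads also have the same covariance.

Hence $D_n^2$ is the same for every $n$, and so is the size distribution. Yet the mutation can be lost in the first model and is permanent in the second.

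#### Net Growth Rates

The net growth rates $b_v-d_v$ appear in the next logarithmic term of (5). We only need the difference of this term between two models.

**Lemma 4.** *Suppose that two models have the same $V$, $\beta$ and $q$, and put $\sigma_v=(c_{vv}-c'_{vv})/2$. For $t_0$ small enough, there are a holomorphic map $\psi(\xi)=\xi-\sigma\xi^2+O(\varepsilon^3)$ and a function $\tilde H$, holomorphic near $0$ with gradient $\kappa'$ there, such that*

$$F'(s)=\tilde H\big(\zeta(\psi(\xi))\big)+O(\varepsilon^3)$$

*whenever $\xi=1/(\beta(\mathbf 1-s))$ and $\psi(\xi)$ are small and lie in $K(4\mu)\cap\Sigma$. Here $\zeta$ is the map of the first model.*

*Proof.* If $x$ solves (2) for the second model, then $x+\sigma$ solves (2) for the first model with a constant vector $\alpha$ added to the right side. Its reciprocal $\hat y=y/(\mathbf 1+\sigma y)$ thus has velocity $\mathbf 1+f(\hat y)-\alpha\hat y^2$.

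Set $\psi(y)=\hat y+\alpha\hat y^3/3$. This change of variables cancels the quadratic term. It conjugates the flow $Y'$ of the second model to the flow $\tilde Y$ of a field $\mathbf 1+\tilde f$. On the small points of $K(\mu)$, we have $\tilde f-f=O(\|y\|^3)$ and $D\tilde f=O(1)$. For small $t_0$ and small initial points, $\tilde Y$ satisfies the same cone and Lipschitz estimates as $Y$.

Differentiating $\tilde Y_{t_0-t}(Y_t(\xi))$ in $t$ gives

$$\tilde Y_{t_0}(\xi)-Y_{t_0}(\xi)=\int_0^{t_0}J_t(Y_t(\xi))\,dt,\qquad J_t(y)=D\tilde Y_{t_0-t}(y)\,(\tilde f-f)(y)=O(\|y\|^3).$$

Let $c_0$ be a small constant and $\|\zeta\|<c_0t$. By Gronwall's inequality, the solution of (3) ending at $y^*(t_0)+\Phi(t_0)\zeta$ can be continued backward to time $t$, and it stays within $t/4$ of $y^*$. Evaluating $J_t$ on it defines a holomorphic function of $\zeta$ that is $O(t^3)$ on this ball.

Let $B_t(\zeta)$ be the Taylor polynomial of degree two of this function. Its coefficients of degree $i$ are $O(t^{3-i})$. For $t\ge C\varepsilon$, with $C$ large, Cauchy's estimates give

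$$J_t(Y_t(\xi))=B_t(\zeta(\xi))+O\big(t^3(\varepsilon/t)^3\big).$$

For $t\le C\varepsilon$, both $J_t(Y_t(\xi))$ and $B_t(\zeta(\xi))$ are $O(\varepsilon^3)$. Integrating in $t$, we find that $\tilde Y_{t_0}(\xi)$ is a polynomial in $\zeta(\xi)$, up to $O(\varepsilon^3)$.

Finally, $Y'_{t_0}=\psi^{-1}\circ\tilde Y_{t_0}\circ\psi$, and Lemma 2(b) expresses $F'$ as a holomorphic function of $Y'_{t_0}(\xi)$. Composing these maps gives $\tilde H$. Its gradient is $\kappa'$, by comparison of the first-order terms in $\xi$. □

We need the analogue of the anti-transitivity hypothesis of [1], with losses still allowed:

- **(▽)** No genotype of $V$ lies strictly between the two ends of an edge in the inclusion order.

This holds for every CPMC, and whenever each event changes one gene.

**Theorem 2.** *In the setting of Theorem 1, assume also (▽) and that the ratio $\mathbb P'(|N|=n)/\mathbb P(|N|=n)$ is constant on $\mathcal N$. Then there is $\gamma>0$ such that*

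$$q'=\gamma q,\qquad\rho'b'=\gamma\rho b,\qquad b'-d'=\gamma(b-d).$$

*In particular, if $\rho'=\rho$, all rates agree up to the unit of time.*

The ratio is constant when the detection probabilities are proportional and positive on $\mathcal N$, and the detected tumors have the same size distribution.

*Proof.* By (U), the function $\theta$ in (9) is constant. So (13) gives $q'=\gamma q$ and $\beta'=\gamma\beta$. Divide all rates of the second model by $\gamma$ and multiply its ages by $\gamma$. This leaves $F'$ unchanged, so we may assume $\gamma=1$. Then $\kappa'=\theta\kappa$, and we must prove that $\sigma=0$ in Lemma 4.

Put $\Gamma_v(\eta)=\sum_{w\ne v}c_{vw}(\eta_v-\eta_w)^2$. By Lemma 2(a),

$$\zeta(\xi)=\xi-\Gamma(\xi)\log\lambda+O(\lambda^{-2})$$

on a ball of radius proportional to $1/\lambda$ around $1/(\lambda\beta)$. By Cauchy's estimates, the error has derivative $O(\lambda^{-1})$ on a smaller such ball. At $s=-\lambda s(z)$ we thus have

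$$\zeta(\xi)=\frac\eta\lambda-\frac{\log\lambda}{\lambda^2}\,\Gamma(\eta)+O(\lambda^{-2}),$$

$$\zeta(\psi(\xi))-\zeta(\xi)=-\frac{\sigma\eta^2}{\lambda^2}+\frac{\log\lambda}{\lambda^3}\,D\Gamma(\eta)[\sigma\eta^2]+O(\lambda^{-3}).$$

The function $\tilde H/\theta-H$ has no linear term. Write its quadratic term as $S(\zeta)+\sum_v\kappa_v\sigma_v\zeta_v^2$. Lemma 4 gives

$$\frac{F'(-\lambda s(z))}{\theta}-F(-\lambda s(z))=\text{const}+\frac{S(\eta)}{\lambda^2}+\frac{\log\lambda}{\lambda^3}\big(W-\nabla S\cdot\Gamma\big)(\eta)+O(\lambda^{-3}), \tag{14}$$

where

$$W=\kappa\cdot D\Gamma[\sigma\eta^2]-2\sum_v\kappa_v\sigma_v\eta_v\Gamma_v=2\sum_{v\ne w}k_{vw}\,\eta_w(\eta_v-\eta_w)(\sigma_v\eta_v-\sigma_w\eta_w).$$

By (9), the functions $F_j'/\theta$ and $F_j$ have the same Taylor coefficients of every positive order, for $j\in\{0,1,2,3\}^G$. Their difference is therefore constant. It follows from (14) that

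$$S\equiv0,\qquad W-\nabla S\cdot\Gamma\equiv0.$$

These are forms of degree two and three in $\eta$, so (G) applies to them.

Different monomials in $\eta$ can have the same exponent. However, suppose that $v=w$, or that $v\subset w$ are joined by an edge in either direction. Any monomial with the same degree and exponent as a monomial in $\eta_v,\eta_w$ involves only genotypes between $v$ and $w$. By (▽), it is the same monomial. Hence all monomials in $\eta_v,\eta_w$ alone have coefficient zero, both in $S$ and in $W-\nabla S\cdot\Gamma$.

The coefficient of $\eta_w^3$ in $\nabla S\cdot\Gamma$ is $\sum_u\partial_uS(\mathbf e_w)\Gamma_u(\mathbf e_w)$. The first factor vanishes if $u=w$ or $(u,w)$ is an edge, and the second vanishes otherwise. The coefficient of $\eta_w^3$ in $W$ is $2\sigma_w\sum_{v\neq w}k_{vw}$. Therefore $\sigma_w=0$ for every genotype with an incoming edge.

It remains to treat $\emptyset$ when it has no incoming edge. Choose an edge $(\emptyset,w)$, and set all variables except $\eta_\emptyset,\eta_w$ to zero. Then $\partial_\emptyset S=\partial_wS=0$, and $\Gamma_u=c_{uw}\eta_w^2$ for every other $u$. So $\nabla S\cdot\Gamma$ has no term $\eta_\emptyset^2\eta_w$. In $W$ this term has coefficient $2k_{\emptyset w}\sigma_\emptyset$. Thus $\sigma_\emptyset=0$. □

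**Example 3.** The assumption on sizes in Theorem 2 cannot be dropped. Let $\rho=1$, and give all genotypes the same rates $b>d>0$. A history ending with $n$ cells has $n-1$ more divisions than deaths. Exchanging $b$ and $d$ multiplies its density by $(d/b)^{n-1}$. So every $D_n^m$ is unchanged, while the net growth rate changes sign.

### All Together

Theorem 1 yields a consistent estimator that needs no knowledge of the detection probability.

Fix $c>0$. Let $\Theta$ be the set of models over $G$ in which death rates are at most $1/c$ and the following all lie in $[c,1/c]$: the edge rates, the division rates, $\rho$, the numbers $1-FP_g-FN_g$, and the age. From a cohort, compute the empirical size distribution $\hat\pi$ and the empirical read distributions $\hat D_n$. Choose a model in $\Theta$ minimizing

$$\sum_n\hat\pi(n)\,\|\hat D_n-D_n^3\|_1. \tag{15}$$

**Corollary 2.** *Suppose that the cohort consists of independent detected tumors from a model in $\Theta$. Suppose also that the detection probability is positive on a set of sizes whose reciprocals have infinite sum. As the cohort grows, almost surely the estimated genotypes and edges are eventually correct, and the estimated error rates and jump probabilities converge to the true ones.*

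*Proof.* Give the age distributions the weak topology. Then $\Theta$ is a finite disjoint union of compact sets, one for each graph, and each $D_n^3$ is continuous on it.

The empirical law of sizes and reads converges almost surely in total variation. Hence (15) converges, uniformly on $\Theta$, to the same expression with the true distributions in place of the empirical ones. This limit is continuous and vanishes at the true model, so every limit point of minimizers is one of its zeros. By Theorem 1, every zero has the true genotypes, edges, error rates and jump chain. □
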